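\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\err}{\widetilde{\theta}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of Asymptotic Efficiency for Projection-Free
Identification with Binary-Valued Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two projection-free algorithms of Han, Wang and Zhao for identifying finite impulse response (FIR) systems from binary-valued observations. Their main theorem states that the information-matrix algorithm asymptotically attains the Cram\'er--Rao lower bound for first-order systems. The original proof improves the decay rates of successive moments by a nested iteration and then expands the squared error term by term. A proof that needs neither step is given here. One telescoping identity bounds the distance from the Cram\'er--Rao value by fourth moments of the error. One application of H\"older's inequality turns this bound into a sublinear inequality for the normalized mean square error, which yields both the rate $O(1/k)$ and the efficiency. The preliminary estimate used in this argument also gives their convergence and rate theorems for systems of any order. All four theorems are thus proved under the original assumptions, and no martingale convergence theorem or martingale moment inequality is used.
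\end{abstract}

\section{Introduction}
Many sensors report only whether a signal lies above or below a threshold. Switching sensors in vehicles and one-bit nodes in wireless networks are typical examples. Since the work of Wang, Zhang and Yin \cite{WZY}, a central question for such systems has been whether their parameters can be estimated with the accuracy prescribed by the Cram\'er--Rao (CR) lower bound. For a recursive algorithm the obstacle is that the restoring force of a binary observation saturates when the estimate is far from the true parameter. The existing algorithms fall into two groups, according to how they deal with this.

The first group projects the estimate onto a known compact set. Guo and Zhao \cite{GZ} prove the convergence of such an algorithm under persistent excitation. Asymptotic efficiency is obtained in \cite{ZWZ} for first-order systems, in \cite{WZZ} for high-order systems under an additional condition on the noise density, and in \cite{ZG} for more general inputs.

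The second group avoids projection and its computational cost. Ke et al.\ \cite{Ke} obtain convergence rates for an algorithm of stochastic approximation type. Han, Wang and Zhao \cite{HWZ} replace the projection by a scalar cut-off. They show that their recursive projection-free identification (RPFI) algorithm converges, with mean square rate $O(1/k)$ for suitable gains, and that their information-matrix projection-free (IMPF) algorithm is asymptotically efficient for first-order systems. Recently, Li, Shao, Zhang and Zhao \cite{LSZZ} proved efficiency for a different, two-step algorithm, for every order and without a prior bound on the parameter.

The proof of efficiency in \cite{HWZ} is long because the global contraction constant of the IMPF algorithm can be arbitrarily small, so that a direct Lyapunov estimate gives only a slow rate. In the spirit of the higher moment acceleration of \cite{WZZ}, that proof first estimates the even moments one after another, in three regimes. It then raises their exponents by repeated substitution, with a depth of nesting that grows as the contraction constant decreases. A separate expansion of the squared recursion finally identifies the constant. The analysis in \cite{LSZZ} uses instead a telescoping identity for the information-weighted error. Its remainder is driven by an auxiliary estimator, whose optimal moment rates are proved beforehand. The IMPF algorithm has no auxiliary estimator, and its remainder is driven by the very error that is to be bounded.

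This paper shows that the circularity can be resolved in one step. Its contributions are the following.
\begin{itemize}
\item The rate $O(1/k)$ and the asymptotic efficiency of the IMPF algorithm are both read off from a single inequality, namely \eqref{key}. H\"older's inequality converts it into $B_k\le cB_k^{1-\nu}$ for a running maximum $B_k$ of the normalized mean square error. Any $\nu>0$ suffices, so there is no iteration of rates and no division into regimes.
\item The preliminary slow rate is obtained for all moments at once from one Lyapunov function, without induction on the order of the moment. The first-order IMPF algorithm is a case of the RPFI algorithm with predictable coefficients, so this estimate is proved only once. It also gives both RPFI theorems in a few lines.
\end{itemize}

Several ingredients are borrowed, although all of them are proved here. The drift inequality of Lemma~\ref{lem:drift} and the comparison over an excitation window follow \cite{HWZ}. The idea that a high moment compensates for weak contraction is in \cite{WZZ,HWZ}. Weighting a Lyapunov function by a power of time is standard in stochastic approximation; see \cite{NH}. The telescoping identity is classical for least squares, and versions for nonlinear recursions appear in \cite[Lemma~3.1]{Sharia} and \cite[proof of Theorem~2]{LSZZ}. A related remainder is absorbed along sample paths in \cite[Section~6.3]{BGP}, which gives almost sure rates for logistic regression.

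Section~2 states the model. Sections~3 and~4 treat the RPFI and IMPF algorithms, and their Theorems~1--4 contain the theorems with the same numbers in \cite{HWZ}. Section~5 concludes, and the Appendix proves two pointwise lemmas on the coefficients. Since the algorithms are unchanged, we refer to \cite[Section~5]{HWZ} for simulations.

\section{Problem formulation}
\subsection{System description}
The FIR system and its binary-valued observation are
\begin{equation}\label{model}
y_k=\phi_k^T\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1.
\end{equation}
Here $\theta\in\mathbb{R}^n$ is unknown, while the inputs $\phi_k\in\mathbb{R}^n$ and the threshold $C$ are known. The system is of first order if $n=1$. As in the analysis of \cite{HWZ}, the inputs and the initial values of the algorithms are deterministic.

\subsection{Assumptions}
\begin{assumption}\label{A1}
A constant $\bar\theta$ with $\|\theta\|\le\bar\theta$ is known.
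\end{assumption}

\begin{assumption}\label{A2}
The noises $d_k$ are independent with the common law $\mathcal{N}(0,\sigma^2)$, where $\sigma>0$ is known. This law has distribution function $F$ and density $f$.
\end{assumption}

\begin{assumption}\label{A3}
The bound $\bar\phi=\sup_k\|\phi_k\|$ is finite, and for some integer $N\ge1$ and some $\delta>0$,
\[
\sum_{i=k+1}^{k+N}\phi_i\phi_i^T\ge N\delta^2I_n\qquad\text{for all }k\ge0.
\]
\end{assumption}

Taking traces in Assumption~\ref{A3} gives
\begin{equation}\label{growth}
N\delta^2\lfloor k/N\rfloor\le\sum_{i=1}^k\|\phi_i\|^2\le\bar\phi^2k .
\end{equation}
Throughout, let
\[
M=\bar\phi\bar\theta+2,\qquad
\underline f=\min_{|x-C|\le M}f(x)>0,\qquad
F_k=F(C-\phi_k^T\theta),\qquad f_k=f(C-\phi_k^T\theta).
\]
Let $\cF_k=\sigma(d_1,\dots,d_k)$, so that $E[s_k\mid\cF_{k-1}]=F_k$. For an estimate $\hat\theta_k$, write $\err_k=\hat\theta_k-\theta$ and $u_k=\phi_k^T\err_{k-1}$. The letter $c$ denotes a positive deterministic constant that does not depend on the time indices and may change between occurrences.

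\begin{remark}
The only properties of the normal law used below are that $F$ is twice continuously differentiable and that $\underline f>0$.
\end{remark}

\section{Convergence properties of the RPFI algorithm}
This section recalls the RPFI algorithm and proves a polynomial rate for all moments of its error.

\begin{algo}[RPFI \cite{HWZ}]
Choose any $\hat\theta_0\in\mathbb{R}^n$. For $k\ge1$, compute the cut-off coefficient and the accelerated coefficient
\begin{equation}\label{cutoff}
z_k=\max\{-M,\min\{M,\phi_k^T\hat\theta_{k-1}\}\},\qquad
\gamma_k=\begin{cases}
1,&|\phi_k^T\hat\theta_{k-1}|\le M,\\
|\phi_k^T\hat\theta_{k-1}|,&|\phi_k^T\hat\theta_{k-1}|>M.
\end{cases}
\end{equation}
Then, with $\hat F_k=F(C-z_k)$, set
\begin{equation}\label{rpfi}
\hat\theta_k=\hat\theta_{k-1}+\frac{\alpha_k}{r_k}\gamma_k(\hat F_k-s_k)\phi_k,\qquad
r_k=1+\sum_{i=1}^k\beta_i\|\phi_i\|^2 .
\end{equation}
\end{algo}

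\begin{assumption}\label{A4}
The coefficients $\alpha_k,\beta_k$ are $\cF_{k-1}$-measurable, and $\underline\alpha\le\alpha_k\le\bar\alpha$ and $\underline\beta\le\beta_k\le\bar\beta$ for positive constants $\underline\alpha,\bar\alpha,\underline\beta,\bar\beta$.
\end{assumption}

Deterministic coefficients are a special case. Random ones are allowed for the sake of Section~4. Define
\[
a=\frac{\underline\alpha}{1+\bar\beta\bar\phi^2},\qquad
\mu=a\underline f\delta^2,\qquad
\nu=\min\{\mu,\tfrac14\}.
\]

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{A1}--\ref{A4}, the RPFI algorithm satisfies
\begin{equation}\label{slow}
E\|\err_k\|^p=O(k^{-p\nu})\qquad\text{for every }p\ge2 .
\end{equation}
In particular, $\err_k\to0$ in mean square and almost surely.
\end{theorem}

\begin{proof}
\textbf{Step 1: One excitation window.}
By \eqref{growth}, $a/i\le\alpha_i/r_i\le c/i$ for all $i\ge1$. Since $\gamma_i\le M+|u_i|$ by Lemma~\ref{lem:drift},
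\[
\|\err_i-\err_{i-1}\|\le c\,(1+\|\err_{i-1}\|)/i .
\]
Thus $1+\|\err_i\|$ grows by at most a constant factor in one step. In particular, each $\err_i$ is a bounded random variable. Fix $k\ge1$ and put $w_k=(1+\|\err_k\|)/k$. Each of the $N$ steps after time $k$ then has length at most $cw_k$, and so
\begin{equation}\label{move}
\|\err_i-\err_k\|\le cw_k,\qquad k\le i\le k+N .
\end{equation}
Let $k<i\le k+N$. Expanding the square and using $\gamma_i(\hat F_i-F_i)u_i\le-\underline fu_i^2$ from Lemma~\ref{lem:drift}, we get
\[
E[\|\err_i\|^2\mid\cF_{i-1}]\le\|\err_{i-1}\|^2-\frac{2a\underline f}{k+N}\,u_i^2+cw_k^2 .
\]
By \eqref{move} and $\|\err_k\|\le kw_k$, we have $u_i^2\ge(\phi_i^T\err_k)^2-ckw_k^2$. Summing over $i$ and applying Assumption~\ref{A3} gives
\begin{equation}\label{window}
E[\|\err_{k+N}\|^2\mid\cF_k]\le\Big(1-\frac{2\mu N}{k}\Big)\|\err_k\|^2+cw_k^2 .
\end{equation}
Here the denominator $k+N$ has been replaced by $k$, which costs at most $2\mu N^2w_k^2$.

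\textbf{Step 2: All moments at once.}
Let $V_k=1+k^{2\nu}\|\err_k\|^2$, and define $t_k$ by $V_{k+N}=(1+t_k)V_k$. We claim that
\begin{equation}\label{relative}
|t_k|\le ck^{-3/4},\qquad E[t_k\mid\cF_k]\le ck^{-3/2}.
\end{equation}
Indeed, $\nu\le1/4$ gives $k^\nu w_k\le2k^{-3/4}\sqrt{V_k}$. By \eqref{move} and $(k+N)^\nu-k^\nu\le Nk^{\nu-1}$,
\[
\|(k+N)^\nu\err_{k+N}-k^\nu\err_k\|\le ck^\nu w_k\le ck^{-3/4}\sqrt{V_k}.
\]
As $\|k^\nu\err_k\|\le\sqrt{V_k}$, the first bound follows. For the second, multiply \eqref{window} by $(k+N)^{2\nu}$ and note that $(1+N/k)^{2\nu}(1-2\mu N/k)\le e^{2(\nu-\mu)N/k}\le1$.

Fix an integer $m\ge p/2$, and let $c$ depend on $m$. Since $t_k$ is uniformly bounded, the binomial formula gives $(1+t_k)^m\le1+mt_k+ct_k^2$. Hence \eqref{relative} yields
\[
EV_{k+N}^m\le(1+ck^{-3/2})\,EV_k^m .
\]
Because $\sum_kk^{-3/2}<\infty$, the sequence $EV_k^m$ is bounded, which proves \eqref{slow}.

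The choice $p=2$ gives mean square convergence. The choice $p=2/\nu$ gives $E\sum_k\|\err_k\|^p<\infty$, and hence almost sure convergence.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{A1}--\ref{A4} hold, and suppose that $2\underline\alpha\,\underline f\delta^2/(1+\bar\beta\bar\phi^2)>1$. Then the RPFI algorithm satisfies $E\|\err_k\|^2=O(1/k)$.
\end{theorem}

\begin{proof}
The hypothesis says that $\kappa=(2\mu-1)N$ is positive. Theorem~\ref{thm:conv} gives $Ew_k^2\le c/k^2$. Put $v_k=kE\|\err_k\|^2$. Taking expectations in \eqref{window} and multiplying by $k+N$, we obtain, with one fixed $c$,
\[
v_{k+N}\le\Big(1-\frac\kappa k\Big)v_k+\frac ck\le\max\Big\{v_k,\frac c\kappa\Big\}\qquad\text{for }k\ge\kappa .
\]
Hence $v_k$ is bounded.
\end{proof}

\section{Asymptotic efficiency of the IMPF algorithm}
This section treats first-order systems, for which the IMPF algorithm takes the following form.

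\begin{algo}[IMPF \cite{HWZ}, $n=1$]
Choose any $\hat\theta_0\in\mathbb{R}$ and $\hat P_0>0$. For $k\ge1$, compute $z_k$ and $\gamma_k$ by \eqref{cutoff}. With $\hat F_k=F(C-z_k)$ and $\hat f_k=f(C-z_k)$, form the weights
\[
\hat\alpha_k=\frac{\hat f_k}{\hat F_k(1-\hat F_k)},\qquad\hat\beta_k=\hat\alpha_k\hat f_k .
\]
Then set
\begin{equation}\label{impf}
\hat P_k=\hat P_{k-1}-\frac{\hat\beta_k\phi_k^2\hat P_{k-1}^2}{1+\hat\beta_k\phi_k^2\hat P_{k-1}},\qquad
\hat\theta_k=\hat\theta_{k-1}+\hat P_k\hat\alpha_k\gamma_k(\hat F_k-s_k)\phi_k .
\end{equation}
\end{algo}

Write $Q_k=\hat P_k^{-1}$, so that $Q_k=Q_{k-1}+\hat\beta_k\phi_k^2$. Then \eqref{impf} is exactly \eqref{rpfi} with
\[
\alpha_k=\hat P_0\hat\alpha_k,\qquad\beta_k=\hat P_0\hat\beta_k,\qquad r_k=\hat P_0Q_k .
\]
These coefficients satisfy Assumption~\ref{A4}, because they are positive continuous functions of the $\cF_{k-1}$-measurable variable $z_k\in[-M,M]$. Therefore \eqref{slow} holds for the IMPF algorithm with some $\nu\in(0,1/4]$. The gain condition of Theorem~\ref{thm:rate} need not hold, and it is not used.

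The weights at the true parameter, the score and the Fisher information are
\[
\alpha_k^*=\frac{f_k}{F_k(1-F_k)},\qquad
\beta_k^*=\alpha_k^*f_k,\qquad
S_k=\sum_{i=1}^k\alpha_i^*\phi_i(F_i-s_i),\qquad
J_k=\sum_{i=1}^k\beta_i^*\phi_i^2 .
\]
The variables $F_i-s_i$ are independent and centered, with variances $F_i(1-F_i)$. Thus $ES_k^2=J_k$. For $k\ge N$, \eqref{growth} gives $J_k\ge k/c$, and the CR lower bound is $\Delta_k=J_k^{-1}$.

\begin{theorem}\label{thm:impf}
Let $n=1$ in \eqref{model}. Under Assumptions \ref{A1}--\ref{A3}, the IMPF algorithm satisfies $E\err_k^2=O(1/k)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Comparison with the score.}
We show that
\begin{equation}\label{key}
\Big|J_k\sqrt{E\err_k^2}-\sqrt{J_k}\Big|\le cA_k,\qquad\text{where}\quad
A_k=1+\sum_{i=1}^{k-1}\sqrt{E\err_i^4}+k\sqrt{E\err_k^4}.
\end{equation}
Let $\rho_k=\hat\beta_ku_k+\gamma_k\hat\alpha_k(\hat F_k-F_k)$. Subtracting $\theta$ from the update in \eqref{impf} and multiplying by $Q_k$ gives
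\[
Q_k\err_k=Q_{k-1}\err_{k-1}+\phi_k\rho_k+\gamma_k\hat\alpha_k\phi_k(F_k-s_k).
\]
Sum these identities and insert $Q_k=J_k+Q_0+\sum_{i=1}^k(\hat\beta_i-\beta_i^*)\phi_i^2$. The result is
\begin{equation}\label{identity}
J_k\err_k=S_k+R_k+W_k,
\end{equation}
where
\begin{align*}
R_k&=Q_0(\err_0-\err_k)+\sum_{i=1}^k\big[\phi_i\rho_i-(\hat\beta_i-\beta_i^*)\phi_i^2\err_k\big],\\
W_k&=\sum_{i=1}^k(\gamma_i\hat\alpha_i-\alpha_i^*)\phi_i(F_i-s_i).
\end{align*}
By Lemma~\ref{lem:local}, the $i$th summand of $R_k$ has absolute value at most $c(\err_{i-1}^2+|\err_{i-1}\err_k|)\le c(\err_{i-1}^2+\err_k^2)$. Since $\err_0$ is a constant and $|\err_k|\le1+\err_k^2$,
\[
|R_k|\le c\Big(1+\sum_{i=1}^{k-1}\err_i^2+k\err_k^2\Big),\qquad\text{and hence}\qquad\sqrt{ER_k^2}\le cA_k .
\]
The summands of $W_k$ are martingale differences, so they are orthogonal. Lemma~\ref{lem:local} gives
\[
EW_k^2\le c\sum_{i=1}^kE\err_{i-1}^2\le cA_k\le cA_k^2 .
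\]
Now \eqref{key} follows from \eqref{identity}, from $ES_k^2=J_k$, and from the triangle inequality in $L^2$.

\textbf{Step 2: A sublinear inequality.}
Let $B_k=1+\max_{1\le i\le k}iE\err_i^2$, which is finite and nondecreasing in $k$. By \eqref{slow}, $E|\err_i|^{2+2/\nu}\le ci^{-2}$. Since $4=2(1-\nu)+(2+2/\nu)\nu$, H\"older's inequality gives, for $1\le i\le k$,
\[
E\err_i^4\le\big(E\err_i^2\big)^{1-\nu}\big(E|\err_i|^{2+2/\nu}\big)^{\nu}\le cB_k^{1-\nu}\,i^{-1-\nu}.
\]
Taking square roots and summing, we obtain
\begin{equation}\label{Abound}
A_k\le c\,(kB_k)^{(1-\nu)/2}.
\end{equation}
For $k\ge N$, it follows from \eqref{key}, \eqref{Abound} and $J_k\ge k/c$ that
\[
kE\err_k^2\le c\,(1+A_k^2/k)\le cB_k^{1-\nu}.
\]
After enlarging $c$, the bound $kE\err_k^2\le cB_k^{1-\nu}$ also holds for the finitely many $k<N$. Taking the maximum over times up to $k$ gives $B_k\le cB_k^{1-\nu}$. Therefore $B_k\le c^{1/\nu}$ for all $k$.
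\end{proof}

The same two inequalities now give the main theorem.

\begin{theorem}\label{thm:eff}
Let $n=1$ in \eqref{model}. Under Assumptions \ref{A1}--\ref{A3}, the IMPF algorithm attains the CR lower bound in the limit:
\[
\lim_{k\to\infty}\Delta_k^{-1}\big(E\err_k^2-\Delta_k\big)=0,\qquad
\Delta_k=\Big(\sum_{i=1}^k\frac{f_i^2\phi_i^2}{F_i(1-F_i)}\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
Since $B_k$ is bounded, \eqref{Abound} gives $A_k\le ck^{(1-\nu)/2}$. Dividing \eqref{key} by $\sqrt{J_k}$, we get, for $k\ge N$,
\[
\Big|\sqrt{\Delta_k^{-1}E\err_k^2}-1\Big|\le ck^{-\nu/2}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}
The proofs of Theorems \ref{thm:impf} and \ref{thm:eff} use \eqref{slow} for the single exponent $p=2+2/\nu$. A small contraction constant makes this exponent large, but it adds no steps to the argument. Moreover, the error in \eqref{identity} is multiplied by the deterministic information $J_k$, so the random gain $\hat P_k$ never has to be expanded around $\Delta_k$.
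\end{remark}

\begin{remark}
Inequality \eqref{key} is two-sided. The lower half of the limit in Theorem~\ref{thm:eff} therefore does not rely on the CR inequality, whose usual form requires an unbiased estimator.
\end{remark}

\section{Concluding remarks}
The four theorems of \cite{HWZ} have been derived from one Lyapunov estimate and one telescoping identity. The first supplies a polynomial rate, however slow. The second shows that the weighted error equals the score up to a remainder controlled by squares of the error, and H\"older's inequality makes that remainder negligible in one step.

The first-order hypothesis is what makes the IMPF gain a scalar, so that Theorem~\ref{thm:conv} applies. The question raised in \cite{HWZ}, whether the IMPF algorithm itself is efficient for high-order systems, is not settled here. For such systems the two-step algorithm of \cite{LSZZ} is known to be efficient.

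\section{Appendix}
The two lemmas below hold on every sample path under Assumptions \ref{A1}--\ref{A3}. In their proofs, $x=\phi_k^T\theta$ and $\hat x=\phi_k^T\hat\theta_{k-1}$, so that $u_k=\hat x-x$ and $|x|\le M-2$.

\begin{lemma}\label{lem:drift}
The coefficients \eqref{cutoff} satisfy $1\le\gamma_k\le M+|u_k|$ and $\gamma_k(\hat F_k-F_k)u_k\le-\underline fu_k^2$.
\end{lemma}

\begin{proof}
The bounds on $\gamma_k$ follow from $M\ge2$ and $|\hat x|\le M+|u_k|$. By the mean value theorem, $\hat F_k-F_k=-f(\xi)(z_k-x)$ for some $\xi$ with $|\xi-C|\le M$. It therefore suffices to show that $\gamma_k(z_k-x)u_k\ge u_k^2$. If $|\hat x|\le M$, this is an equality. If $|\hat x|>M$, then $z_k-x$ and $u_k$ both have the sign of $\hat x$, and $|z_k-x|\ge2$. Hence $\gamma_k|z_k-x|\ge2|\hat x|\ge|u_k|$.
\end{proof}

\begin{lemma}\label{lem:local}
The IMPF weights and the remainder $\rho_k=\hat\beta_ku_k+\gamma_k\hat\alpha_k(\hat F_k-F_k)$ satisfy
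\[
|\hat\beta_k-\beta_k^*|\le c|u_k|,\qquad
|\gamma_k\hat\alpha_k-\alpha_k^*|\le c|u_k|,\qquad
|\rho_k|\le cu_k^2 .
\]
\end{lemma}

\begin{proof}
The pairs $(\hat\alpha_k,\hat\beta_k)$ and $(\alpha_k^*,\beta_k^*)$ are the values at $z_k$ and at $x$ of one fixed continuously differentiable map on $[-M,M]$. This map is bounded and Lipschitz.

If $|\hat x|\le M$, then $\gamma_k=1$ and $z_k-x=u_k$, which gives the first two bounds. The third follows from Taylor's formula, because
\[
\rho_k=\hat\alpha_k\big[F(C-z_k)+f(C-z_k)u_k-F(C-z_k+u_k)\big].
\]

If $|\hat x|>M$, then $|u_k|>2$. By Lemma~\ref{lem:drift}, each of the three left-hand sides is at most $c(1+|u_k|)$, and $1+|u_k|\le2|u_k|\le u_k^2$.
\end{proof}

\end{document}
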